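# A short proof of the adaptive rate for derivative estimation in a convolution regression model with random design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chesneau and Kachour obtained an adaptive rate for a doubly thresholded wavelet estimator of a derivative in a convolution regression model, by appealing to a general theorem on thresholding. We give a short direct proof, on their range of Besov balls and somewhat beyond. One elementary exponential inequality replaces the usual bias, fourth moment and deviation estimates. The kernel is ordinary smooth, the noise has finite variance, and the design density is known. This density is bounded below wherever it is positive, and the convolution vanishes elsewhere. The last condition weakens the original design assumption, which no density satisfies.

**AMS 2000 subject classifications:** 62G07, 62G20.

**Keywords and phrases:** Deconvolution, Derivative estimation, Wavelets, Hard thresholding, Truncated means.

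## 1. Introduction

The data are $n$ i.i.d. pairs $(Y_v,X_v)$ with
$$Y_v=(f\star g)(X_v)+\xi_v,\qquad v=1,\dots,n. \tag{1.1}$$
Here $f:[a,b]\to\mathbb R$ is unknown and is extended by zero, $g:\mathbb R\to\mathbb R$ is known and integrable, and $X_v$ has density $h$. The error $\xi_v$ is independent of $X_v$, centered and square integrable. The target is $f^{(m)}$ for a given integer $m\ge0$.

Kernel methods for such models were studied by Birke *et al.* (2010) and Hildebrandt *et al.* (2013). Chesneau and Kachour (2014), cited below as CK, proposed three wavelet estimators. Their main result, Theorem 3.2, concerns the adaptive one, which uses the double thresholding of Delyon and Juditsky (1996). CK compute two moments and then invoke Chaubey *et al.* (2014, Theorem 6.1), which contains the whole analysis of the thresholding.

The standard route to such a theorem has several stages. One bounds the bias caused by truncation, obtains a fourth moment from Rosenthal's inequality and a tail bound from Bernstein's, and combines them by the Cauchy–Schwarz inequality. One then sums over coarse, intermediate and discarded levels, separately for $p\ge2$ and $p<2$. See Donoho *et al.* (1996), Delyon and Juditsky (1996) and Härdle *et al.* (1998).

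We replace all of these probabilistic stages by the inequality
$$\exp\big(z\mathbf 1_{\{|z|\le1\}}\big)\le 1+z+z^2,\qquad z\in\mathbb R. \tag{1.2}$$
Its right side involves the untruncated variable. It therefore gives an exponential moment of the truncated mean around the true coefficient, and no bias appears. We also bound the discarded levels by the same geometric series as the thresholded ones. No concentration inequality or result on thresholding is quoted.

The method behind (1.2) is due to Catoni (2012, Proposition 2.1), who uses monotone influence functions and the polynomial $1+z+z^2/2$. A version for clipped variables appears in Minsker (2018). The deterministic thresholding bound in Lemma 4.1 goes back to Delyon and Juditsky (1996); see also Chesneau and Lecué (2006, (11)) and Neumann and Leucht (2025, Theorem 3.1). Comparing the risk with a sum of terms $\min(d^2,\lambda^2)$ is the approach of Donoho and Johnstone (1994). Our contribution is the observation that Catoni's argument applies to the estimator of CK as it stands, and the short proof that results.

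Section 2 fixes the notation. Section 3 states the results with the numbering of CK. It includes their two linear estimators, which the main theorem does not need. Section 4 contains the proofs.

## 2. Preliminaries

We write $\mathcal F(u)(x)=\int u(y)e^{-ixy}dy$, and $\|\cdot\|_p$ for the norm of $\mathbb L^p(\mathbb R)$. The letter $C$ denotes a varying constant, independent of $n$, $j$ and $k$.

### 2.1. Wavelet basis

We use the basis of Cohen *et al.* (1993), built from the Daubechies functions $\phi,\psi$ of the family $db2N$. There are an integer $\tau\ge0$ and sets $\Lambda_j$ with $\operatorname{Card}(\Lambda_j)\le C2^j$ such that, for each $\ell\ge\tau$,
$$\{\phi_{\ell,k}:k\in\Lambda_\ell\}\cup\{\psi_{j,k}:j\ge\ell,\ k\in\Lambda_j\}$$
is an orthonormal basis of $\mathbb L^2([a,b])$.

By construction, each $\phi_{j,k}$ and $\psi_{j,k}$ is the restriction to $[a,b]$ of a function
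$$u(x)=2^{j/2}\gamma(2^jx-t),\qquad t\in\mathbb R,\ \gamma\in\Gamma. \tag{2.1}$$
Here $\Gamma$ is a fixed finite set of finite linear combinations of dilates and translates of $\phi$. The decay of $\mathcal F(\phi)$ (Daubechies, 1992, Section 7.1) gives
$$|\mathcal F(\gamma)(x)|\le C(1+|x|)^{-N/5},\qquad\gamma\in\Gamma. \tag{2.2}$$

Fourier transforms of basis functions always refer to (2.1). CK compute in this way without singling out the boundary functions. Cutting those off at $a$ or $b$ would create jumps and make the integrals defining the estimators diverge.

### 2.2. Besov balls

Put $c_{j,k}=\int_a^bf^{(m)}(x)\phi_{j,k}(x)dx$ and $d_{j,k}=\int_a^bf^{(m)}(x)\psi_{j,k}(x)dx$. For $s,M>0$ and $p,r\in[1,\infty]$, the relation $f^{(m)}\in B^s_{p,r}(M)$ means that
$$2^{\tau(1/2-1/p)}\|c_{\tau,\cdot}\|_{\ell^p}+\Big\|\big(2^{j(s+1/2-1/p)}\|d_{j,\cdot}\|_{\ell^p}\big)_{j\ge\tau}\Big\|_{\ell^r}\le M.$$
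We use only one consequence. With $q=\min(p,2)$, Hölder's inequality gives
$$\sum_{k\in\Lambda_j}|d_{j,k}|^q\le C\,2^j\,2^{-jq(s+1/2)}. \tag{2.3}$$

### 2.3. Wavelet estimation

The loss is the mean integrated squared error
$$R(\hat f)=\mathbb E\int_a^b\big(\hat f(x)-f^{(m)}(x)\big)^2dx.$$
By orthonormality, it is the sum of the mean squared errors of the wavelet coefficients of $\hat f$.

## 3. Rates of convergence

### 3.1. Assumptions

- **(K1)** $f$ is $m$ times differentiable, $f^{(m)}\in\mathbb L^2([a,b])$, $|f|\le C_1$, and $f^{(l)}(a)=f^{(l)}(b)=0$ for $0\le l<m$.
- **(K2)** For some $c_1>0$ and $\delta>1$, $|\mathcal F(g)(x)|\ge c_1(1+x^2)^{-\delta/2}$ on $\mathbb R$.
- **(K3′)** For some $c_2>0$, $h\ge c_2$ on $S=\{h>0\}$, and $f\star g=0$ almost everywhere outside $S$.

Throughout,
$$\sigma=m+\delta,\qquad\beta=2\sigma+1,\qquad N>5(\sigma+1),\qquad n\ge3.$$

Assumption (K3) of CK asks that $h\ge c_2$ on all of $\mathbb R$, which is impossible for a density. Formally it is the case $S=\mathbb R$ of (K3′), so our statements contain theirs. We claim no novelty for this repair. As we recall it, the 2015 revision of CK, which we could not consult, passes to compact supports.

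The present assumptions can be met. Take $g=g_0\star g_0$ with $g_0(x)=e^{-x}\mathbf 1_{[0,1]}(x)$, and let $h$ be uniform on $[a,b+2]$. Then (K3′) holds, and so does (K2), with $\delta=2$ and $c_1=(1-e^{-1})^2$.

### 3.2. When the design density is known

#### 3.2.1. Linear wavelet estimator

For $u$ as in (2.1), set
$$H_u(x)=(ix)^m\frac{\overline{\mathcal F(u)(x)}}{\mathcal F(g)(x)},\qquad K_u=\frac1{2\pi}\mathcal F(H_u),\qquad Z_v(u)=\frac{Y_vK_u(X_v)}{h(X_v)}.$$
These variables are real, because $H_u(-x)=\overline{H_u(x)}$. The first estimator of CK is
$$\hat f_1^{(m)}=\sum_{k\in\Lambda_{j_0}}\hat c_{j_0,k}\phi_{j_0,k},\qquad\hat c_{j,k}=\frac1n\sum_{v=1}^nZ_v(\phi_{j,k}).$$

By (2.2), the function $G_\gamma(x)=|x|^m(1+x^2)^{\delta/2}|\mathcal F(\gamma)(x)|$ belongs to $\mathbb L^1\cap\mathbb L^2$. Put
$$B=C_1^2\|g\|_1^2+\mathbb E(\xi_1^2),\qquad V=\frac{B}{2\pi c_1^2c_2}\max_{\gamma\in\Gamma}\|G_\gamma\|_2^2.$$

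**Proposition 3.1.** *Under (K1), (K2) and (K3′), every $u$ of the form (2.1) with $j\ge0$ satisfies*
$$\mathbb E\big(Z_1(u)\big)=\int_a^bf^{(m)}(x)u(x)dx,\qquad\mathbb E\big(Z_1(u)^2\big)\le V2^{2\sigma j}.$$

**Theorem 3.1.** *Assume (K1), (K2), (K3′) and $f^{(m)}\in B^s_{p,r}(M)$ with $s_*=s+1/2-1/q>0$. If $j_0\ge\tau$ and $2^{j_0}\asymp n^{1/(2s_*+\beta)}$, then*
$$R(\hat f_1^{(m)})\le Cn^{-2s_*/(2s_*+\beta)}.$$

#### 3.2.2. Hard thresholding wavelet estimator

Fix $\theta>0$ and an integer $j_1$ with $\frac12n^{1/\beta}\le2^{j_1}\le2n^{1/\beta}$. Define
$$\lambda_j=\theta2^{\sigma j}\sqrt{\frac{\ln n}n},\qquad\varsigma_j=\theta2^{\sigma j}\sqrt{\frac n{\ln n}},\qquad\hat d_{j,k}=\frac1n\sum_{v=1}^nZ_v(\psi_{j,k})\mathbf 1_{\{|Z_v(\psi_{j,k})|\le\varsigma_j\}}.$$
The adaptive estimator of CK is
$$\hat f_2^{(m)}=\sum_{k\in\Lambda_\tau}\hat c_{\tau,k}\phi_{\tau,k}+\sum_{j=\tau}^{j_1}\sum_{k\in\Lambda_j}\hat d_{j,k}\mathbf 1_{\{|\hat d_{j,k}|\ge\kappa\lambda_j\}}\psi_{j,k}.$$

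CK use a particular value $\theta=\theta_\psi$. Its printed formula has $x^m$ where $x^{2m}$ is meant, and would give zero for odd $m$. We allow every $\theta>0$.

**Theorem 3.2.** *Assume (K1), (K2) and (K3′), and let $\kappa\ge2+2\max(1,V/\theta^2)$. Let $f^{(m)}\in B^s_{p,r}(M)$ with $r\ge1$, where either*

- *$p\ge2$ and $s>0$, or*
- *$1\le p<2$, $s\ge1/p$ and $s>\beta(1/p-1/2)$.*

*Then*
$$R(\hat f_2^{(m)})\le C\Big(\frac{\ln n}n\Big)^{2s/(2s+2m+2\delta+1)},$$
*with $C$ uniform over the functions $f$ that satisfy these conditions.*

For $p<2$, CK assume $s>\beta/p$, which implies both of our conditions on $s$. When $\theta^2\ge V$, any $\kappa\ge4$ is allowed. The general theorem quoted by CK asks for $\kappa\ge2+8/3+2\sqrt{4+16/9}\approx9.47$.

### 3.3. When the design density is unknown

Let $a_n=\lfloor n/2\rfloor$, and let $\hat h$ be an estimator of $h$ based on $X_{a_n+1},\dots,X_n$. Put $w=1/\hat h$ where $|\hat h|\ge c_2/2$, and $w=0$ elsewhere. The third estimator of CK is
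$$\hat f_3^{(m)}=\sum_{k\in\Lambda_{j_2}}\tilde c_{j_2,k}\phi_{j_2,k},\qquad\tilde c_{j,k}=\frac1{a_n}\sum_{v=1}^{a_n}Y_v\,w(X_v)K_{\phi_{j,k}}(X_v).$$

**Theorem 3.3.** *Let the model and $f^{(m)}$ satisfy the assumptions of Theorem 3.1. If $j_2\ge\tau$ and $2^{j_2}\le n$, then*
$$R(\hat f_3^{(m)})\le C\Big(2^{\beta j_2}\max\Big(\mathbb E\|\hat h-h\|_2^2,\frac1n\Big)+2^{-2j_2s_*}\Big).$$

**Conclusion.** Two moments of $Z_1(u)$ and inequality (1.2) suffice for the adaptive rate. The proofs use (K3′) only at points where some $K_u$ is nonzero. For the Laplace kernel $g(x)=e^{-|x|}/2$ we have $K_u=(-1)^m(u-u'')^{(m)}$. In that case it is enough that $h\ge c_2$ on the supports of the extended basis functions, which lie in a bounded interval.

## 4. Proofs

**Proof of Proposition 3.1.** Since $|\mathcal F(u)(x)|=2^{-j/2}|\mathcal F(\gamma)(2^{-j}x)|$, assumption (K2) gives
$$|H_u(x)|\le c_1^{-1}2^{(\sigma-1/2)j}G_\gamma(2^{-j}x). \tag{4.1}$$
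Thus $H_u\in\mathbb L^1\cap\mathbb L^2$. Using $|f\star g|\le C_1\|g\|_1$, (K3′) and Plancherel's identity, we get
$$\mathbb E\big(Z_1(u)^2\big)=\int_S\frac{(f\star g)^2+\mathbb E(\xi_1^2)}{h}K_u^2\le\frac B{2\pi c_2}\|H_u\|_2^2\le V2^{2\sigma j}.$$

By (K1) and integration by parts, $\mathcal F(f^{(m)})(x)=(ix)^m\mathcal F(f)(x)$. Hence (K3′), Fubini's theorem and Parseval's identity give
$$\mathbb E\big(Z_1(u)\big)=\int_{\mathbb R}(f\star g)K_u=\frac1{2\pi}\int_{\mathbb R}\mathcal F(f)\mathcal F(g)H_u=\frac1{2\pi}\int_{\mathbb R}\mathcal F(f^{(m)})\overline{\mathcal F(u)}=\int_a^bf^{(m)}u.\qquad\square$$

**Proof of Theorem 3.1.** Since $q\le2$, (2.3) implies
$$\sum_{j\ge\ell}\sum_kd_{j,k}^2\le\sum_{j\ge\ell}\Big(\sum_k|d_{j,k}|^q\Big)^{2/q}\le C2^{-2\ell s_*}. \tag{4.2}$$
With Proposition 3.1 this gives $R(\hat f_1^{(m)})\le C(2^{\beta j_0}/n+2^{-2j_0s_*})$. The choice of $j_0$ balances the two terms. $\square$

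The main theorem rests on a bound for a single coefficient.

**Lemma 4.1.** *Let $n\ge3$, $A\ge1$, $\kappa\ge2A+2$ and $\lambda>0$. Let $Z_1,\dots,Z_n$ be i.i.d. real variables with mean $d$ and $\mathbb E(Z_1^2)\le A\lambda^2n/\ln n$. Put $\hat d=n^{-1}\sum_vZ_v\mathbf 1_{\{|Z_v|\le\lambda n/\ln n\}}$. Then*
$$\mathbb E\Big(\big(\hat d\,\mathbf 1_{\{|\hat d|\ge\kappa\lambda\}}-d\big)^2\Big)\le5\kappa^2\Big(\min(d^2,\lambda^2)+\frac{\lambda^2}n\Big).$$

**Proof of Lemma 4.1.** By scaling, we may take $\lambda=1$.

Inequality (1.2) holds because $e^z-1-z\le(e-2)z^2$ for $|z|\le1$, and $z+z^2>0$ for $|z|>1$. Apply it to $\pm z_v$, where $z_v=Z_v\ln n/n$. Since $\sum_vz_v\mathbf 1_{\{|z_v|\le1\}}=\hat d\ln n$, independence gives
$$\mathbb E\big(n^{\pm\hat d}\big)\le\big(1\pm\mathbb E(z_1)+\mathbb E(z_1^2)\big)^n\le n^{\pm d+A}.$$
Therefore $\Delta=|\hat d-d|$ satisfies
$$\mathbb E(n^\Delta)\le2n^A. \tag{4.3}$$

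Let $\rho=\kappa/2\ge2$ and $L=|\hat d\,\mathbf 1_{\{|\hat d|\ge2\rho\}}-d|$. We always have $L\le\Delta+2\rho$.

- If $\Delta\le\rho$, then $L\le3\rho$. If also $|d|<\rho$, then $|\hat d|<2\rho$ and $L=|d|$. So $L\le3\min(|d|,\rho)$.
- If $\Delta>\rho$, then $L^2\le9\Delta^2\le9\rho^2n^{\Delta-\rho}$, because $t^2n^{-t}$ decreases for $t\ge2$.

In both cases $L^2\le9\rho^2\big(\min(d^2,1)+n^{\Delta-\rho}\big)$. Take expectations, and use (4.3) and $\rho\ge A+1$. $\square$

**Proof of Theorem 3.2.** Put
$$T_j=\sum_k\min(d_{j,k}^2,\lambda_j^2)\quad(j\le j_1),\qquad T_j=\sum_kd_{j,k}^2\quad(j>j_1).$$
Proposition 3.1 shows that the scaling coefficients contribute at most $C/n$ to the risk. It also shows that Lemma 4.1 applies to each $\hat d_{j,k}$, with $\lambda=\lambda_j$ and $A=\max(1,V/\theta^2)$, since $\varsigma_j=\lambda_jn/\ln n$. As $\sum_{j\le j_1}2^j\lambda_j^2\le C\ln n$, we obtain
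$$R(\hat f_2^{(m)})\le C\frac{\ln n}n+C\sum_{j\ge\tau}T_j. \tag{4.4}$$

At every level,
$$T_j\le C\lambda_j^{2-q}\sum_k|d_{j,k}|^q. \tag{4.5}$$
This is clear if $j\le j_1$ or $q=2$. Otherwise $2^{\beta j}\ge n$ and $s\ge1/q$, so (2.3) gives $|d_{j,k}|\le C2^{-j/2}\le C\lambda_j$, and (4.5) follows again.

Define the real number $J$ by $2^{J(2s+\beta)}=n/\ln n$, and let $\omega_n=2^{-2sJ}$, which is the claimed rate. Then
$$2^j\lambda_j^2=\theta^2\omega_n2^{\beta(j-J)},\qquad\frac{2^{-j(s+1/2)}}{\lambda_j}=\theta^{-1}2^{-(s+\beta/2)(j-J)}.$$
If $j\le J$, then $2^j<n^{1/\beta}$, so $j\le j_1$ and
$$T_j\le C2^j\lambda_j^2\le C\omega_n2^{-\beta(J-j)}.$$
If $j>J$, then (4.5) and (2.3) give
$$T_j\le C2^j\lambda_j^2\Big(\frac{2^{-j(s+1/2)}}{\lambda_j}\Big)^q\le C\omega_n2^{-\eta(j-J)},\qquad\eta=q(s+\beta/2)-\beta.$$
The hypothesis on $s$ gives $\eta>0$. The bounds thus decay geometrically on both sides of $J$, and $\sum_jT_j\le C\omega_n$. Since $\ln n/n\le\omega_n$, the theorem follows from (4.4). $\square$

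**Proof of Theorem 3.3.** Write $j=j_2$, $K=K_{\phi_{j,k}}$ and $D=\|\hat h-h\|_2$. By (4.1),
$$\|K\|_2\le C2^{\sigma j},\qquad\|K\|_\infty\le C2^{(\sigma+1/2)j}.$$
On $S$ we have $|w|\le2/c_2$ and $|hw-1|\le(2/c_2)|\hat h-h|$. The second bound is immediate where $w\ne0$. Where $w=0$, it follows from $|\hat h-h|>c_2/2$. Consequently $hw^2\le C(1+|\hat h-h|)$.

Condition on $X_{a_n+1},\dots,X_n$. Then $\tilde c_{j,k}$ is a mean of i.i.d. variables. Since $c_{j,k}=\int_S(f\star g)K$, its bias has modulus
$$\Big|\int_S(f\star g)K\,(hw-1)\Big|\le C2^{\sigma j}D.$$
Its variance is at most
$$\frac B{a_n}\int_SK^2hw^2\le\frac Cn\big(\|K\|_2^2+\|K\|_\infty\|K\|_2D\big)\le C2^{2\sigma j}\,\frac{1+2^{j/2}D}n.$$
As $2^j\le n$, we have $2^{j/2}D/n\le D^2+1/n$. Hence
$$\mathbb E\big((\tilde c_{j,k}-c_{j,k})^2\big)\le C2^{2\sigma j}\big(\mathbb E(D^2)+1/n\big).$$
Sum over $k\in\Lambda_j$ and add (4.2). $\square$

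## References

- Birke, M., Bissantz, N. and Holzmann, H. (2010). Confidence bands for inverse regression models, *Inverse Problems*, 26, 115020.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 1148–1185. arXiv:1009.2048.
- Chaubey, Y.P., Chesneau, C. and Doosti, H. (2014). Adaptive wavelet estimation of a density from mixtures under multiplicative censoring, preprint hal-00918069. Cited as quoted in the Appendix of CK.
- Chesneau, C. and Kachour, M. (2014). Estimation of the derivatives of a function in a convolution regression model with random design, preprint hal-01054877v1.
- Chesneau, C. and Lecué, G. (2006). Adapting to unknown smoothness by aggregation of thresholded wavelet estimators, arXiv:math/0612546.
- Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms, *Applied and Computational Harmonic Analysis*, 1, 54–81.
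- Daubechies, I. (1992). *Ten Lectures on Wavelets*, SIAM.
- Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators, *Applied and Computational Harmonic Analysis*, 3, 215–228.
- Donoho, D.L. and Johnstone, I.M. (1994). Ideal spatial adaptation by wavelet shrinkage, *Biometrika*, 81, 425–455.
- Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding, *Annals of Statistics*, 24, 508–539.
- Härdle, W., Kerkyacharian, G., Picard, D. and Tsybakov, A. (1998). *Wavelets, Approximation, and Statistical Applications*, Lecture Notes in Statistics, 129, Springer.
- Hildebrandt, T., Bissantz, N. and Dette, H. (2013). Additive inverse regression models with convolution-type operators, arXiv:1303.4179.
- Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries, *Annals of Statistics*, 46, 2871–2903.
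- Neumann, M.H. and Leucht, A. (2025). Trend estimation for time series with polynomial-tailed noise, arXiv:2502.08280.
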